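# MEAN PERTURBATION BOUNDS AND POLYNOMIAL AVERAGE COMPLEXITY OF P-MATRIX LINEAR COMPLEMENTARITY PROBLEMS WITH GIVEN SOLUTION BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M$ be an arbitrary P-matrix of order $n$, and let $a,b$ be given positive vectors. Let $q$ be uniformly distributed on the set of vectors for which the solution of the linear complementarity problem (LCP) satisfies $x\le a$ and $Mx+q\le b$. We show that the LCP can then be solved in an expected number of real arithmetic operations that is polynomial in $n$ and independent of $M$, $a$ and $b$. For a suitable order of the variables, which does not depend on $q$, a deterministic method takes at most $n(n-1)$ pivots on average. A randomized method that chooses its own order takes $O(n^8)$ operations on average, and this bound extends to all $P_0$-matrices. The proofs rest on a new perturbation theorem: the off-diagonal mean sensitivities of the solution are mixed volumes, and one diagonal scaling makes all mean sensitivities at most 2. No polynomial worst-case bound is claimed.

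**Key words.** Linear complementarity problems, perturbation bounds, average complexity, mixed volumes

**AMS subject classifications.** 90C33, 90C31, 68Q25, 52A39

## 1. Introduction

Given $M\in R^{n\times n}$ and $q\in R^n$, the problem LCP$(M,q)$ asks for vectors $x,y$ with
$$y=Mx+q,\qquad x\ge0,\qquad y\ge0,\qquad x^Ty=0 .$$
We call $M$ a P-matrix ($P_0$-matrix) if every principal minor is positive (nonnegative). For a P-matrix there is exactly one solution $x(q),y(q)$ for each $q$ [6].

In [5], Chen and Xiang introduced the constant
$$\beta(M)=\max_{d\in[0,1]^n}\|(I-D+DM)^{-1}D\|,\qquad D=\mathrm{diag}(d),$$
and proved that
$$\|x(q+\Delta q)-x(q)\|\le\beta(M)\|\Delta q\|. \tag{1.1}$$
They proposed $\beta(M)\|M\|$ as a condition number and studied how it bears on the efficiency of Newton-type methods.

The known complexity bounds for Newton-type methods on general P-matrices depend on a quantity of this kind; see [4] for a smoothing method and [12] for interior point methods. The bound in [12] is linear in the handicap of $M$. Recently, Ma, Végh and Vladu [13] reduced this dependence to a square root, and E.-Nagy and Végh [9] replaced the handicap by its best value under diagonal scaling. However, the handicap can be exponential in the input size [7], and Lemke's method can take exponentially many pivots [14]. Whether the P-matrix LCP can be solved in polynomial time is open. The classical polynomial bounds on the average number of pivots [1, 2, 18] assume that the distribution of the data is invariant under sign changes, so they average over the matrix as well.

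In this paper, the matrix is arbitrary and only $q$ is random. For positive vectors $a,b\in R^n$, put
$$K(M,a,b)=\{\,y-Mx \mid 0\le x\le a,\ 0\le y\le b,\ x^Ty=0\,\}. \tag{1.2}$$
For a P-matrix, this is the set of all $q$ whose solution obeys the bounds $x\le a$ and $y\le b$. We take $q$ uniformly distributed on this set, and we assume that $a$ and $b$ are known to the method. Our main results are as follows.

- If $M$ is a P-matrix, then there is an order of the variables, depending only on $M,a,b$, for which a deterministic pivoting method solves the LCP with
$$E(\text{number of pivots})\le n(n-1). \tag{1.3}$$
- If $M$ is a $P_0$-matrix, then a randomized method, which receives only $M,a,b,q$, finds a solution with probability one and
$$E(\text{number of arithmetic operations})=O(n^8). \tag{1.4}$$

The constant in (1.4) is absolute. Neither bound involves $\beta(M)$, the handicap or the size of the entries. In the worst case, by contrast, the $P_0$-matrix LCP is NP-hard [12, Section 3.4]. To our knowledge, (1.3) and (1.4) are the first polynomial average bounds that hold for each individual P-matrix.

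Replacing $M$ by $\mathrm{diag}(b)^{-1}M\,\mathrm{diag}(a)$ and $q$ by $\mathrm{diag}(b)^{-1}q$ preserves both matrix classes and turns $a$ and $b$ into the vector $e$ of all ones. *From now on we assume $a=b=e$ and write $K=K(M,e,e)$.*

The complexity bounds come from a mean version of (1.1). For a P-matrix, put $z(q)=x(q)-y(q)$ and define
$$\gamma_{ik}=E\left|\frac{\partial z_i}{\partial q_k}\right|,\qquad q\text{ uniform on }K. \tag{1.5}$$
A single $\gamma_{ik}$ can be arbitrarily large. Nevertheless, for every P-matrix and distinct $i,j,k$,
$$\gamma_{ik}\gamma_{ki}\le1,\qquad \gamma_{ij}\gamma_{jk}\le2\gamma_{ik}. \tag{1.6}$$
Hence the variables can be ordered so that, on average, no variable is sensitive to the data of a later one. Moreover, one diagonal similarity makes every $\gamma_{ik}$ at most 2.

A mean perturbation bound does not by itself give a fast method, since the path followed by a method may leave the set of typical data. We remove this difficulty by showing that $K$ tiles $R^n$ by lattice translations, and that the LCP is one period of a periodic equation. The paths of our method run through many tiles, and modulo the lattice their data remain exactly uniform.

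We use several earlier ideas. The inequalities (1.6) are instances of the Alexandrov–Fenchel inequality and of a consequence of it due to Fenchel [10, 17]. The connection between mean absolute determinants and volumes is classical; see [20]. Similar inequalities for near-perfect matchings appear in [11]. Periodic tilings by parallelepipeds that arise from determinant expansions are studied in [8]. Adding one complementary pair at a time follows [19], and keeping the distribution of the data fixed along a homotopy is the principle behind [3]. In [13], a theorem of Rump [16] is used to scale one Newton matrix at a time. Our scaling serves all $2^n$ complementary bases at once, but only in the mean.

We use the following notation. Let $N=\{1,\dots,n\}$, let $e_k$ be the $k$th unit vector, and let $C_k$ be the $k$th column of a matrix $C$. The principal submatrix of $M$ indexed by $\alpha\subseteq N$ is $M_{\alpha\alpha}$, and the empty determinant is 1. An *operation* is an addition, subtraction, multiplication, division or comparison of real numbers, or the drawing of a uniform random number from $[0,1]$. Rounding to an integer is not an operation.

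## 2. A periodic extension of the P-matrix LCP

Until Theorem 4.5, $M$ is a P-matrix. Put
$$C=(I+M)^{-1}(M-I),\qquad r=-2(I+M)^{-1}q=(C-I)q .$$
The usual substitution $x=(|z|+z)/2$, $y=(|z|-z)/2$ turns LCP$(M,q)$ into
$$z+C|z|=r, \tag{2.1}$$
and $q\in K$ if and only if $z(q)\in[-1,1]^n$.

For $s\in[-1,1]^n$, let
$$J(s)=I+C\,\mathrm{diag}(s),$$
and let $J_i(s,v)$ be the matrix $J(s)$ with its $i$th column replaced by $v$. The determinants of both matrices are affine in each $s_j$, and $J_i(s,v)$ does not depend on $s_i$.

**LEMMA 2.1.** *For every $s\in[-1,1]^n$ we have $\det J(s)>0$. If $s_k=0$, then $|(J(s)^{-1}C)_{kk}|<1$.*

*Proof.* With $d=(e+s)/2$ we have $(I+M)J(s)=2(I-D+MD)$, and
$$\det(I-D+MD)=\sum_{\alpha\subseteq N}\ \prod_{i\in\alpha}d_i\prod_{i\notin\alpha}(1-d_i)\,\det M_{\alpha\alpha}>0 .$$
The case $s=0$ shows that $\det(I+M)>0$, and the first statement follows. If $s_k=0$, then
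$$\det J(s\pm e_k)=\det J(s)\,\bigl(1\pm(J(s)^{-1}C)_{kk}\bigr), \tag{2.2}$$
which gives the second. □

Let $\tau(\xi)$ be the distance from $\xi\in R$ to the nearest even integer. Thus $\tau$ has period 2, takes values in $[0,1]$, and equals $|\xi|$ on $[-1,1]$. For $S\subseteq N$, define
$$\Phi_S(t)=t+\sum_{i\in S}\tau(t_i)\,C_i,\qquad t\in R^n .$$
The map $\Phi_\emptyset$ is the identity, and $\Phi_N(t)=t+C|t|$ on $[-1,1]^n$.

Let $\Lambda=2Z^n$. We call a random vector *uniform modulo $\Lambda$* if its class is uniformly distributed on the torus $R^n/\Lambda$.

**LEMMA 2.2.** *For every $S\subseteq N$, the following statements hold.*

(i) *$\Phi_S$ is a homeomorphism of $R^n$, and $\Phi_S(t+p)=\Phi_S(t)+p$ for $p\in\Lambda$.*

(ii) *For $t\in[-1,1]^n$, let $s_i(t)=\mathrm{sign}\,t_i$ if $i\in S$, and $s_i(t)=0$ otherwise. Then $2^{-n}\det J(s(t))$ is a probability density on $[-1,1]^n$. If $t$ has this density, then $\Phi_S(t)$ is uniform modulo $\Lambda$.*

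(iii) *If $q\in K$, then $z(q)=\Phi_N^{-1}(r)$. If $q$ is uniform on $K$, then $r$ is uniform modulo $\Lambda$, and $z(q)$ has the density in* (ii) *with $S=N$.*

*Proof.* (i) Since $\tau$ has Lipschitz constant 1, for any $t,t'$ there is an $s\in[-1,1]^n$ with
$$\Phi_S(t)-\Phi_S(t')=J(s)(t-t').$$
By Lemma 2.1 and compactness, the matrices $J(s)^{-1}$ are uniformly bounded. Hence $\Phi_S$ is injective and has a Lipschitz inverse on its range. Since $\Phi_S(t)-t$ is bounded, Brouwer's theorem shows that $\Phi_S$ is onto. The last identity follows from the periodicity of $\tau$.

(ii) The translates of $[-1,1)^n$ by $\Lambda$ partition $R^n$. By (i), so do the translates of $\Phi_S([-1,1)^n)$. This set therefore has volume $2^n$, and a uniform point in it is uniform modulo $\Lambda$. On the cube, the Jacobian of $\Phi_S$ is $J(s(t))$ almost everywhere. A change of variables proves the claim.

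(iii) The first statement follows from (2.1) and (i). The nonsingular linear map $q\mapsto r$ takes $K$ onto $\Phi_N([-1,1]^n)$, so the rest follows from the proof of (ii). □

We write $t^S(r)=\Phi_S^{-1}(r)$. The symbol $E_S$ denotes the mean over $s$ when the $s_j$, $j\in S$, are independent uniform signs and $s_j=0$ for $j\notin S$. The next lemma counts the breakpoints on the preimage of a random segment.

**LEMMA 2.3.** *Let $i\in S\subseteq N$ and $v\in R^n$. Let $\nu_i(r)$ be the number of $\sigma\in[0,1]$ at which the $i$th coordinate of $t^S(r-\sigma v)$ is an integer. For almost every $r$, this number is finite and no other coordinate is an integer at any such $\sigma$. If $r$ is uniform modulo $\Lambda$, then*
$$E\,\nu_i(r)=E_S\,|\det J_i(s,v)| . \tag{2.3}$$

*Proof.* The integer grid divides $\{t\mid t_i\in Z\}$ into unit cubes $Q$ of dimension $n-1$. On each $Q$ the map $\Phi_S$ is affine, and its partial derivatives are the columns $j\ne i$ of $J(s)$. Here $s_j$ is the slope of $\tau(t_j)$ on $Q$ if $j\in S$, and $s_j=0$ otherwise.

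The path $t^S(r-\sigma v)$ meets $Q$ if and only if $r$ belongs to the parallelepiped
$$P_Q=\Phi_S(Q)+[0,1]v,$$
whose volume is $|\det J_i(s,v)|$. Discard the null set formed by the boundaries of all $P_Q$. This set includes every $P_Q$ of volume zero.

For the remaining $r$, the path meets each $Q$ at most once, and only in its relative interior. The path is bounded, so it meets finitely many $Q$. This proves the first claim and shows that $\nu_i(r)$ is the number of $P_Q$ containing $r$.

We have $P_{Q+p}=P_Q+p$ for $p\in\Lambda$. Hence the integral of $\nu_i$ over the torus is the sum of $\mathrm{vol}\,P_Q$ over the classes of $Q$ modulo $\Lambda$. There are $2^n$ classes, and each choice of the signs $s_j$, $j\in S\setminus\{i\}$, occurs equally often among them. Dividing by the volume $2^n$ of the torus gives (2.3). □

## 3. Mean perturbation bounds for the LCP

In this section we identify the constants (1.5) with mixed volumes and derive their properties. We need the following facts.

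**LEMMA 3.1.** ([17, Chapter 5 and Theorem 7.3.1]) *The mixed volume $V(A_1,\dots,A_n)$ of nonempty compact convex sets in $R^n$ is nonnegative and symmetric. It is linear in each argument with respect to Minkowski combinations with nonnegative coefficients. For segments,*
$$n!\,V([0,u_1],\dots,[0,u_n])=|\det(u_1,\dots,u_n)| .$$
*Moreover, the Alexandrov–Fenchel inequality holds:*
$$V(A_1,A_2,A_3,\dots,A_n)^2\ge V(A_1,A_1,A_3,\dots,A_n)\,V(A_2,A_2,A_3,\dots,A_n). \tag{3.1}$$

With each $j\in N$ we associate the possibly degenerate parallelogram
$$Z_j=[0,\tfrac12(e_j+C_j)]+[0,\tfrac12(e_j-C_j)] .$$

**LEMMA 3.2.** *We have $n!\,V(Z_1,\dots,Z_n)=1$ and, for all $i,k\in N$,*
$$\gamma_{ik}=E_N\,|\det J_i(s,C_k-e_k)| . \tag{3.2}$$
*Furthermore, $0<\gamma_{kk}<2$, and for $i\ne k$,*
$$\gamma_{ik}=E_{N\setminus\{k\}}\,|\det J_i(s,C_k)|=n!\,V(Z_1,\dots,Z_{i-1},Z_k,Z_{i+1},\dots,Z_n). \tag{3.3}$$

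*Proof.* By Lemmas 3.1 and 2.1,
$$n!\,V(Z_1,\dots,Z_n)=E_N|\det J(s)|=E_N\det J(s)=\det J(0)=1 .$$

By Lemma 2.2(iii), the vector $z(q)$ has sign pattern $s$ with probability $2^{-n}\det J(s)$. For this pattern, (2.1) gives $\partial z/\partial q=J(s)^{-1}(C-I)$. Cramer's rule now gives (3.2).

If $i=k$, the absolute determinant in (3.2) equals $\det J(s)$ with $s_k$ set to $-1$. Its mean is $1-C_{kk}$, which lies in $(0,2)$ by Lemma 2.1.

Let $i\ne k$, and fix the signs $s_j$ for $j\ne i,k$. Write $\omega(u,v)$ for the determinant of $J(s)$ with columns $i$ and $k$ replaced by $u$ and $v$. This is an alternating bilinear form, so
$$\omega(C_k-e_k,\ e_k+s_kC_k)=(1+s_k)\,\omega(C_k,e_k).$$
Taking absolute values and means gives the first equality in (3.3).

For the second, expand the mixed volume into mixed volumes of segments. The two copies of $Z_k$ contribute only when they supply different segments. These two choices together give
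$$2\cdot\tfrac14\,|\omega(e_k+C_k,\ e_k-C_k)|=|\omega(C_k,e_k)| .$$
The other $n-2$ parallelograms produce the mean over the remaining signs. □

**THEOREM 3.3.** *Let $M$ be a P-matrix. Then the following statements hold.*

(i) *$\gamma_{ik}\gamma_{ki}\le1$ for $i\ne k$, and $\gamma_{ij}\gamma_{jk}\le2\gamma_{ik}$ for distinct $i,j,k$.*

(ii) *Let*
$$w_i=\max\Bigl(1,\ \tfrac12\max_{j\ne i}\gamma_{ij}\Bigr),\qquad W=\mathrm{diag}(w). \tag{3.4}$$
*Then $\gamma_{ik}\le2w_i/w_k$ for all $i,k$.*

(iii) *All constants* (1.5) *of the P-matrix $W^{-1}MW$ are at most 2.*

*Proof.* (i) The first inequality is (3.1) with $A_1=Z_i$, $A_2=Z_k$ and the other parallelograms in the remaining places.

For the second, let $\langle A,B\rangle$ be $n!$ times the mixed volume of $A$, $B$ and the $n-2$ sets $Z_l$, $l\ne i,j$. By Lemma 3.2,
$$\langle Z_i,Z_j\rangle=1,\quad\langle Z_j,Z_j\rangle=\gamma_{ij},\quad\langle Z_i,Z_k\rangle=\gamma_{jk},\quad\langle Z_j,Z_k\rangle=\gamma_{ik}.$$
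Apply (3.1) to $Z_j$ and $B=\lambda Z_i+Z_k$ with $\lambda>0$. Since mixed volumes are nonnegative,
$$(\lambda+\gamma_{ik})^2\ge\gamma_{ij}\langle B,B\rangle\ge2\lambda\,\gamma_{ij}\gamma_{jk}.$$
If $\gamma_{ik}>0$, take $\lambda=\gamma_{ik}$. Otherwise, divide by $\lambda$ and let $\lambda\downarrow0$.

(ii) Put $g_{ii}=1$ and $g_{ik}=\gamma_{ik}/2$ for $i\ne k$. By (i), $g_{ik}g_{kj}\le g_{ij}$ for all $i,j,k$, distinct or not. Taking the maximum over $j$ gives $g_{ik}w_k\le w_i$. The case $i=k$ of the claim is in Lemma 3.2.

(iii) The similarity replaces $C$ by $W^{-1}CW$ and $J(s)$ by $W^{-1}J(s)W$. It leaves the probabilities of the sign patterns unchanged and multiplies the $(i,k)$ entry of $J(s)^{-1}(C-I)$ by $w_k/w_i$. Hence it replaces $\gamma_{ik}$ by $\gamma_{ik}w_k/w_i$. □

The following local bound is the counterpart of (1.1).

**COROLLARY 3.4.** *Let $M$ be a P-matrix, $\gamma=\sum_{i,k}\gamma_{ik}$ and $0<\delta<1/3$. For all $q\in K$ outside a set of relative volume at most $3\delta$, and all $\Delta q$ with $\|\Delta q\|_1\le\delta/\gamma$, the vectors $x(q)$ and $x(q+\Delta q)$ have the same support and*
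$$\|x(q+\Delta q)-x(q)\|_1\le\frac{\gamma}{\delta}\,\|\Delta q\|_1 .$$
*If $M$ is first replaced by $W^{-1}MW$, and $K$ by the set of that matrix, then $\gamma\le2n^2$.*

*Proof.* Put $\epsilon=\delta/\gamma$. Apply Lemma 2.3 with $S=N$ to the $2n$ vectors $v=\pm\epsilon(C_k-e_k)$. By (3.2), the expected total number of breakpoints on the $2n$ paths is $2\epsilon\gamma=2\delta$. So with probability at least $1-2\delta$, all these paths stay in the open unit cube of the integer grid that contains $z(q)$.

The vectors $q'$ for which $z(q')$ lies in that cube form an open parallelepiped. It contains all the points $q\pm\epsilon e_k$, and hence also $q+\Delta q$. On this parallelepiped, $z$ is linear with matrix $G=J(s)^{-1}(C-I)$. Since $E\sum_{i,k}|G_{ik}|=\gamma$, Markov's inequality gives $\|G\|_1\le\gamma/\delta$ with probability at least $1-\delta$. The bound follows because $x=\max(0,z)$. The last statement is Theorem 3.3(iii). □

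**Remark.** If $M$ is positive definite, not necessarily symmetric, then $\gamma_{ik}\le1$ for $i\ne k$, and so $W=I$. Indeed, in this case $\|C\|_2\le1$. Let $s_i=s_k=0$ and $u=J(s)^{-1}C_k$. Then $u=C(e_k-\mathrm{diag}(s)u)$, so $\|u\|_2^2\le1+\sum_{j\ne i,k}u_j^2$ and $|u_i|\le1$. Hence $|\det J_i(s,C_k)|\le\det J(s)$, and (3.3) gives the claim.

**Example 3.1.** No scaling gives a corresponding bound for the worst-case condition number. For $\epsilon>0$, consider the P-matrix
$$M=\begin{pmatrix}\epsilon&1&0\\0&\epsilon&1\\1&0&\epsilon\end{pmatrix}.$$
Let $A$ be any positive row and column scaling of $M$. The choice $d=e_i$ shows that $\beta(A)\ge1/A_{ii}$ in every $p$-norm. The product of $A_{12}/A_{11}$, $A_{23}/A_{22}$ and $A_{31}/A_{33}$ is $\epsilon^{-3}$. Hence $\beta(A)\|A\|\ge1/\epsilon$. On the other hand, $w_1=w_2=w_3$ by cyclic symmetry, so all $\gamma_{ik}$ of $M$ are at most 2 for every $\epsilon$.

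## 4. Newton-type methods

We now compute $t^N(r)$ from $t^\emptyset(r)=r$ by adding one index to $S$ at a time. Every step solves a linear system with a matrix $J(s)$, $s\in\{-1,0,1\}^n$. Up to a fixed factor, this is the Newton matrix $I-D+MD$ with $d\in\{0,\frac12,1\}^n$.

**Algorithm 4.1.** The input consists of $M$, $q$ and an order $k_1,\dots,k_n$ of $N$. Compute $C$ and $r$, and set $S=\emptyset$, $s=0$, $t=r$. For $k=k_1,\dots,k_n$, carry out the following *stage*.

1. Set $\sigma=0$. Find the integer part of $t_k$ by counting from 0.
2. Solve $J(s)h=-C_k$. Move $(t,\sigma)$ in the direction $(h,1)$ until either $\sigma=\tau(t_k)$ or some $t_i$, $i\in S$, reaches its next integer.
3. If $t_i$ has reached an integer, replace $s_i$ by $-s_i$ and return to Step 2. This is a *pivot*. Otherwise, add $k$ to $S$, set $s_k=\tau'(t_k)$ and end the stage.

After the last stage, return $x=\max(0,t)$.

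We call $r$ *regular* if no $t^S(r)$ has an integer coordinate and the first conclusion of Lemma 2.3 holds for all $S$, all $i\in S$ and all $v=C_k$. Almost every $r$ is regular.

**LEMMA 4.1.** *Let $r$ be regular and $k\notin S$. The stage that adds $k$ to $S$ leads from $t^S(r)$ to $t^{S\cup\{k\}}(r)$ and changes $t_k$ by less than 1. Its number of pivots $L(S,k,r)$ is $\Lambda$-periodic in $r$. If $r$ is uniform modulo $\Lambda$, then*
$$E\,L(S,k,r)\le\sum_{i\in S}\gamma_{ik}. \tag{4.1}$$

*Proof.* Consider the piecewise linear path $t(\sigma)=t^S(r-\sigma C_k)$, $0\le\sigma\le1$. On each piece its derivative is $h=-J(s)^{-1}C_k$, where $s_i=\tau'(t_i)$ for $i\in S$ and $s_i=0$ otherwise. We have
$$h_i=-\det J_i(s,C_k)/\det J(s),$$
and the sign of this number does not depend on $s_i$. So when $t_i$ reaches an integer it crosses it, and $s_i$ changes sign. Thus the stage follows $t(\sigma)$.

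By Lemma 2.1, $|h_k|<1$. Hence $t_k$ changes by less than 1, and $\sigma-\tau(t_k(\sigma))$ is strictly increasing. This function is nonpositive at 0 and nonnegative at 1, so it has a unique zero $\sigma^*\in[0,1]$. At this zero, $\Phi_{S\cup\{k\}}(t(\sigma^*))=r$. Periodicity follows from Lemma 2.2(i).

The number of pivots is at most the number of breakpoints on the whole interval $[0,1]$. By Lemma 2.3,
$$E\,L(S,k,r)\le\sum_{i\in S}E_S|\det J_i(s,C_k)| .$$
The determinant is affine in each $s_j$. By Jensen's inequality, replacing the zeros $s_j$, $j\notin S\cup\{k\}$, by independent uniform signs cannot decrease its mean absolute value. Now (3.3) gives (4.1). □

**THEOREM 4.2.** *Let $M$ be a P-matrix and let $q$ be uniform on $K$. Order the indices so that $w_{k_1}\le\dots\le w_{k_n}$, where $w$ is defined by* (3.4). *Then Algorithm 4.1 returns $x(q)$ with probability one. The expected number of pivots is at most $n(n-1)$, and the expected number of operations is $O(n^4)$.*

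*Proof.* By Lemma 4.1 and Lemma 2.2(iii), the algorithm ends at $t^N(r)=z(q)$ whenever $r$ is regular, and $r$ is uniform modulo $\Lambda$. If $i$ precedes $k$, then $\gamma_{ik}\le2w_i/w_k\le2$ by Theorem 3.3. Summing (4.1) over the stages gives the bound $2\binom n2=n(n-1)$.

Computing $C$ and $r$ takes $O(n^3)$ operations. If $J(s)^{-1}$ is maintained by rank-one updates, each pass through Steps 2 and 3 takes $O(n^2)$. Here we use that $t_k$ crosses at most one integer during its own stage.

It remains to bound the cost of Step 1. The coordinate $t_k$ ends in $(-1,1)$, and every integer that it crosses after its own stage causes a pivot. Hence, in Step 1,
$$|t_k|\le2+(\text{total number of pivots}). \tag{4.2}$$
The operation count follows. □

Theorem 4.2 proves (1.3). To obtain (1.4), we choose the order without computing the $\gamma_{ik}$. We generate problems with known solutions and run their stages backward.

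For $T\subseteq N$, a *sample for $T$* is a point $t$ with the density of Lemma 2.2(ii) for the set $T$. It can be drawn by the sequential method for determinantal distributions (see [15]). Start from $s=0$. For each $j\in T$ in turn, set $s_j=\pm1$ with probability
$$\tfrac12\bigl(1\pm(J(s)^{-1}C)_{jj}\bigr).$$
By (2.2), the final pattern $s$ has probability $2^{-|T|}\det J(s)$. Then, independently, take $s_jt_j$ uniform on $[0,1]$ for $j\in T$, and $t_j$ uniform on $[-1,1]$ for $j\notin T$. This takes $O(n^3)$ operations and also produces $J(s)^{-1}$.

The vector $r'=\Phi_T(t)$ is uniform modulo $\Lambda$. For $k\in T$, the point $t$ is the end of the stage that adds $k$ to $T\setminus\{k\}$ for the data $r'$. We can therefore compute $L(T\setminus\{k\},k,r')$ by following that stage backward from $\sigma=|t_k|$ to $\sigma=0$. This takes $O(n^2)$ operations for the start and for each pivot.

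**Algorithm 4.2.** The input consists of $M$ and a positive integer $m$. Set $B=4mn$ and $T=N$. While $T\ne\emptyset$, repeat the following *trial*.

1. Draw $m$ new independent samples for $T$.
2. For each $k\in T$, run the $m$ backward stages, stopping as soon as their total number of pivots exceeds $B$. Say that $k$ *passes* if this does not happen.
3. If some index passes, let $k$ be the smallest one, set $k_{|T|}=k$, and remove $k$ from $T$.

**LEMMA 4.3.** *Algorithm 4.2 takes $O(mn^5)$ operations on average. Let $r$ be uniform modulo $\Lambda$ and independent of the order that it returns. Then the probability that some stage of Algorithm 4.1 in this order has more than $B$ pivots is at most $n^2/m$.*

*Proof.* Condition on the current set $T$. If $k$ maximizes $w_k$ on $T$, then (4.1) and Theorem 3.3 give $E\,L(T\setminus\{k\},k,r')\le2n$. By Markov's inequality, this $k$ passes with probability at least $1/2$. So the expected number of trials for $T$ is at most 2. A trial takes
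$$O(mn^3)+O(n(m+B)n^2)=O(mn^4)$$
operations, which proves the first claim.

For $k\in T$, let $p_k=\Pr\{L(T\setminus\{k\},k,r)>B\}$. In a given trial, $k$ passes with probability at most $(1-p_k)^m$. The trials are independent, and each selects an index with probability at least $1/2$. Hence $k$ is the selected index with probability at most $2(1-p_k)^m$. Since $r$ is independent of the samples, the selected stage has more than $B$ pivots for $r$ with probability at most
$$\sum_{k\in T}2p_k(1-p_k)^m\le\frac nm .$$
Here we used $p(1-p)^m\le p\exp(-pm)\le1/(2m)$. Summing over the $n$ stages proves the second claim. □

**THEOREM 4.4.** *There is a randomized algorithm that solves* LCP$(M,q)$ *for every P-matrix $M$ and every $q$, and whose expected number of operations is $O(n^8)$ when $q$ is uniform on $K$. The implied constant is absolute.*

*Proof.* We run rounds with $m=1,2,4,\dots,2^n$. Each round obtains an order from Algorithm 4.2, using new random numbers, and runs Algorithm 4.1 in that order. The run is abandoned if a stage exceeds $B$ pivots, if $|t_k|>nB+2$ in Step 1, or if a tie or an integer endpoint occurs. Thus the run takes $O(mn^4)$ operations for every $q$.

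If the run is completed, put $\alpha=\{i\mid t_i>0\}$, and compute the complementary basic solution with $y_\alpha=0$ and $x_{N\setminus\alpha}=0$. If it is nonnegative, return it. Otherwise, or if the run was abandoned, the round *fails*. If all rounds fail, examine all $2^n$ complementary bases, which takes $O(2^nn^3)$ operations. The returned vector is always a solution.

Let $q$ be uniform on $K$. By Lemma 4.1 and (4.2), a round succeeds whenever $r$ is regular and no stage has more than $B$ pivots. By Lemma 4.3, the round with $m=2^j$, $j\ge1$, is therefore reached with probability at most $n^2/2^{j-1}$. Conditional on being reached, its expected cost is $O(2^jn^5)$, because Algorithm 4.2 uses neither $q$ nor earlier random numbers. The expected total cost is at most
$$O(n^5)+\sum_{j=1}^n\frac{n^2}{2^{j-1}}\,O(2^jn^5)+\frac{n^2}{2^n}\,O(2^nn^3)=O(n^8). \tag{4.3}$$
□

Since this bound does not deteriorate near the boundary of the class of P-matrices, it extends to that boundary.

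**THEOREM 4.5.** *There is a randomized algorithm that, for every $P_0$-matrix $M$ and for $q$ uniform on $K$, finds a solution of* LCP$(M,q)$ *with probability one in $O(n^8)$ expected operations. The implied constant is absolute.*

*Proof.* Put
$$\rho=1+\sum_{i,j}|M_{ij}|,\qquad\epsilon=(4^{n+1}n^2\rho^n)^{-1}.$$
For $0\le\lambda\le\epsilon$ and $\alpha\subseteq N$, let $A_\alpha(\lambda)$ be the matrix whose $i$th column is $-(M+\lambda I)e_i$ for $i\in\alpha$ and $e_i$ otherwise. Let $P_\alpha(\lambda)=A_\alpha(\lambda)[0,1]^n$. Then
$$K=\bigcup_\alpha P_\alpha(0),\qquad K_\epsilon:=K(M+\epsilon I,e,e)=\bigcup_\alpha P_\alpha(\epsilon).$$
For $\lambda>0$, the matrix $M+\lambda I$ is a P-matrix. In particular, the sets $P_\alpha(\epsilon)$ have disjoint interiors.

We first compare $K$ with $K_\epsilon$. If $\det M_{\alpha\alpha}=0$, then $P_\alpha(0)$ is a null set. Otherwise, all $A_\alpha(\lambda)$ are nonsingular. By continuity of $A_\alpha(\lambda)^{-1}q$, each $q\in P_\alpha(0)\setminus P_\alpha(\epsilon)$ then equals $A_\alpha(\lambda)u$ for some $\lambda\in[0,\epsilon]$ and some $u$ in one of the $2n$ facets of $[0,1]^n$. For each facet, Hadamard's inequality bounds the Jacobian determinant of $(\lambda,u)\mapsto A_\alpha(\lambda)u$ in absolute value by $\sqrt n\,\rho^{n-1}$. Hence
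$$\sum_\alpha\mathrm{vol}\bigl(P_\alpha(0)\setminus P_\alpha(\epsilon)\bigr)\le2^n\cdot2n\sqrt n\,\rho^{n-1}\epsilon\le2^{-n-1}. \tag{4.4}$$

Let $H$ be the union of the sets $P_\alpha(0)\cap P_\alpha(\epsilon)$ with $\det M_{\alpha\alpha}>0$. Since $K\supseteq[0,1]^n$, inequality (4.4) gives $\Pr\{q\notin H\}\le2^{-n-1}$. Since $\sum_\alpha\mathrm{vol}\,P_\alpha(0)=\det(I+M)\ge1$, it also gives
$$\mathrm{vol}\,K\ge\mathrm{vol}\,H\ge\tfrac34\det(I+M).$$
Expanding in principal minors, we obtain
$$\mathrm{vol}\,K_\epsilon=\det((1+\epsilon)I+M)\le(1+\epsilon)^n\det(I+M)\le2\,\mathrm{vol}\,K. \tag{4.5}$$

Now run the rounds of Theorem 4.4 on $(M+\epsilon I,q)$, but test each resulting set $\alpha$ on $(M,q)$. That is, accept $\alpha$ if $M_{\alpha\alpha}$ is nonsingular and its basic solution is nonnegative. For almost every $q\in H$, the support of the solution of LCP$(M+\epsilon I,q)$ is accepted. By (4.5) and Lemma 4.3, a round with $m\le2^n$ fails with probability at most
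$$2n^2/m+2^{-n-1}\le3n^2/m .$$
If all rounds fail, examine all nonsingular complementary bases of $M$. Almost every $q\in K$ has a feasible one. The estimate (4.3) applies with an additional factor 3. □

**Example 4.1.** The distribution of $q$ does not by itself make the classical paths short. Let $n\ge3$ and $\lambda=3n$. Let $C_{i+1,i}=\lambda$ for $1\le i<n$, with all other entries of $C$ zero. Then $M=(I+C)(I-C)^{-1}$ is unit lower triangular and $\det J(s)=1$ for all $s$. So $z^*=z(q)$ is uniform on $[-1,1]^n$.

Lemke's method with covering vector $e$ follows $z=z(q+\theta e)$ as $\theta$ decreases to 0. By (2.1),
$$z_1=z_1^*-\theta,\qquad z_{i+1}=z_{i+1}^*+\lambda(|z_i^*|-|z_i|)+(\lambda-1)\theta .$$
Suppose that $z_1^*\ge1/n$, $z_2^*\le-1/n$ and $|z_i^*|\ge1/n$ for $3\le i<n$. This event has probability $\frac14(1-1/n)^{n-1}>1/16$.

Restrict $\theta$ to $[0,3/(2\lambda-1)]$. On this interval, $z_2=z_2^*+(2\lambda-1)\theta$ takes the values 0 and 2. For $2\le i<n$, we have $z_{i+1}\ge2$ where $z_i=0$, and $z_{i+1}\le-2$ where $|z_i|=2$. Hence $z_3$ traverses $[-2,2]$, and each traversal by $z_i$ contains two traversals by $z_{i+1}$.

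It follows that $z_n$ changes sign at least $2^{n-3}$ times, and Lemke's method takes at least $2^{n-7}$ pivots on average. Algorithm 4.1 in the order $1,\dots,n$ takes none, since $\gamma_{ik}=0$ for $i<k$.

## 5. Final remark

The constant $\beta(M)$ of [5] measures sensitivity in the worst case, and Example 3.1 shows that $\beta(M)\|M\|$ can be large under every scaling. The mean sensitivities behave differently. For every P-matrix they satisfy (1.6), and these inequalities lead to the complexity bounds (1.3) and (1.4).

By Markov's inequality, Theorem 4.2 implies that for any P-matrix and any bounds $a,b$, all but a fraction $\delta$ of the vectors in $K(M,a,b)$ are solved within $n^2/\delta$ pivots. If $q$ is distributed on this set with a density at most $\phi$ times the uniform one, then (1.3) and (1.4) hold with an additional factor $\phi$.

These results do not settle the worst-case complexity of the P-matrix LCP. Our distribution depends on $M$, $a$ and $b$. After normalization, it gives the support $\alpha$ the probability $\det M_{\alpha\alpha}/\det(I+M)$, so nearly singular bases receive little weight. The proofs do not cover a Gaussian vector $q$, or a solution whose support is chosen uniformly without regard to $M$. We also do not know whether a good order of the variables can be computed deterministically in polynomial time.
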